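\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\def \bp{\boldsymbol{p}}
\def \ph{\widehat{\boldsymbol{p}}}
\def \qh{\widehat{\boldsymbol{q}}}
\def \cC{\mathcal{C}_{\delta}}
\def \cS{\mathcal{S}}
\def \PP{\mathbb{P}}

\title{Optimality of Multinomial Confidence Regions by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions for categorical data should be as small as their coverage guarantee allows. Malloy, Tripathy and Nowak proved that the least average volume is attained by inverting collections of outcomes of least cardinality. Their proof, like the related arguments in the literature, rewrites the total volume by counting it in two ways. This paper gives a more elementary proof in which the total volume is never evaluated. Whenever one of the proposed regions overlaps a competing region, the overlap is deleted from both. After finitely many deletions nothing is left of the proposed regions, and the theorem follows. The argument needs no integral and no interchange of summation. It uses only that volume is nonnegative and adds when a set is cut in two.
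\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the minimal average volume theorem for the multinomial parameter \cite[Theorem 1]{mtn}. The proof covers every sample size, number of categories and confidence level, and every choice among the minimal constructions.

Suppose $n$ independent samples from an unknown distribution $\bp$ on $k$ categories have empirical distribution $\ph$. A confidence region assigns to each possible $\ph$ a subset $\cC(\ph)$ of the probability simplex $\Delta_k$, subject to
\begin{equation} \label{eqn:cover}
\PP_{\bp}\big(\bp \in \cC(\ph)\big) \geq 1-\delta \qquad \text{for all } \bp \in \Delta_k .
\end{equation}
The problem is to minimize the volume of $\cC(\ph)$, averaged over the outcomes $\ph$.

For the binomial, intervals satisfying \eqref{eqn:cover} go back to Clopper and Pearson \cite{cp}. Sterne \cite{sterne} proposed accepting as few outcomes as possible at each parameter, and Crow \cite{crow} showed that this minimizes total length. Chafa\"i and Concordet \cite{cc} studied the corresponding level-set regions for the multinomial. Malloy, Tripathy and Nowak \cite{mtn} adjusted the treatment of ties and proved optimality for all $k$. Later work takes that theorem as given and addresses the geometry and computation of the regions \cite{lin22,lin26}.

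The simplest earlier proof known to us is the double count used in \cite{mtn}. It consists of \emph{i)} a comparison of the numbers of regions that contain a given parameter, and \emph{ii)} an identity that expresses total volume as the integral of this number. The identity is a version of that of Ghosh \cite{ghosh} and Pratt \cite{pratt}. Its discrete form plays the same role for the hypergeometric distribution in \cite[Lemma 5.1]{blw}.

This paper keeps \emph{i)}, which is immediate from the definitions, and dispenses with \emph{ii)}. The two sums of volumes are compared by removing the same set from each until one of them is zero. The removal step is classical: it comes from the proof of the Riesz decomposition theorem (see Section \ref{sec:riesz}). What is offered here is its use for confidence regions. The double count is already short, and the simplification is in the tools required rather than in the number of lines. Section \ref{sec:double} makes the comparison precise.

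\section{Preliminaries}

Fix integers $k,n \geq 1$ and $\delta \in [0,1]$. In the notation of \cite{mtn}, the parameters and the outcomes form the sets
\[
\Delta_k = \Big\{ \bp \in [0,1]^k : \sum_i p_i = 1 \Big\}, \qquad
\Delta_{k,n} = \big\{ \ph \in \Delta_k : n\ph \in \mathbb{Z}^k \big\}.
\]
The second set is finite. Under $\bp$, the outcome with counts $n_i = n\widehat{p}_i$ has probability
\[
\PP_{\bp}(\ph) = \frac{n!}{n_1! \cdots n_k!}\, p_1^{n_1} \cdots p_k^{n_k},
\]
and $\PP_{\bp}(\cS)$ is the sum of these probabilities over a collection $\cS \subseteq \Delta_{k,n}$.

\begin{defi} \label{def:cr}
Confidence region. Given sets $\cC(\ph) \subseteq \Delta_k$, one for each outcome, the covering collection of $\bp$ is
\[
\cS(\bp) = \{ \ph \in \Delta_{k,n} : \bp \in \cC(\ph) \}.
\]
The sets form a confidence region at level $1-\delta$ when \eqref{eqn:cover} holds, that is, when $\PP_{\bp}(\cS(\bp)) \geq 1-\delta$ for every $\bp$.
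\end{defi}

\begin{defi} \label{def:min}
Minimal volume confidence region \cite{mtn}. For each $\bp$, choose any $\cS^\star(\bp)$ with the fewest elements among the collections $\cS \subseteq \Delta_{k,n}$ with $\PP_{\bp}(\cS) \geq 1-\delta$. Set
\[
\cC^\star(\ph) = \{ \bp \in \Delta_k : \ph \in \cS^\star(\bp) \}.
\]
\end{defi}

\noindent
The covering collection of $\cC^\star$ is $\cS^\star$, so $\cC^\star$ is a confidence region at level $1-\delta$. Regions whose volume is taken are assumed measurable, as is implicit in \cite{mtn}. Section \ref{sec:meas} treats arbitrary sets.

\section{Results}

We now state the main theorem of \cite{mtn} and prove it directly from the two definitions.

\begin{thm} \label{thm:main}
Let $\mu$ be Lebesgue measure on $\Delta_k$, or any other measure on $\Delta_k$. Let $\cC^\star$ be as in Definition~\ref{def:min}. Every confidence region $\cC$ at level $1-\delta$ satisfies
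\begin{equation} \label{eqn:main}
\sum_{\ph \in \Delta_{k,n}} \mu\big(\cC^\star(\ph)\big) \; \leq \sum_{\ph \in \Delta_{k,n}} \mu\big(\cC(\ph)\big).
\end{equation}
\end{thm}

\begin{proof}
List the sets $\cC^\star(\ph)$ on the left and the sets $\cC(\ph)$ on the right, with one entry per outcome. Since $\PP_{\bp}(\cS(\bp)) \geq 1-\delta$, minimality gives $|\cS^\star(\bp)| \leq |\cS(\bp)|$ for every $\bp$. In words,
\begin{equation} \label{eqn:inv}
\text{no point lies in more left entries than right entries.}
\end{equation}
As long as some left entry $A$ meets some right entry $B$, delete $A \cap B$ from both. This preserves \eqref{eqn:inv}, because each deleted point leaves exactly one entry on each side. Entries only shrink, so no pair is used twice and the process stops.

Every left entry is now empty, since by \eqref{eqn:inv} any point in it would also lie in a right entry. Hence the left side of \eqref{eqn:main} is the sum of the volumes of the deleted overlaps. The right side is that same sum plus the volumes of the remaining right entries.
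\end{proof}

The idea is that a region of $\cC^\star$ may be cancelled against the competitor's regions for \emph{any} outcomes, and that the order of cancellation is irrelevant to the conclusion. Volume enters only in the last two sentences of the proof, through
\begin{equation} \label{eqn:add}
\mu \geq 0, \qquad \mu(\emptyset) = 0, \qquad \mu(A) = \mu(A \cap B) + \mu(A \setminus B).
\end{equation}

\begin{ex} \label{ex:small}
Take $k=2$, $n=1$ and $\delta = 2/3$, and identify $\bp$ with $p_1 \in [0,1]$. List the outcomes with $\widehat{p}_1 = 0$ first. One minimal construction is $[0,\frac12)$, $[\frac12,1]$, and a valid competitor is $[0,\frac23]$, $[\frac35,1]$. The competitor is shorter at the second outcome, so the sums cannot be compared term by term. Three deletions compare them:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|cc}
\text{deleted} & \multicolumn{2}{c|}{\text{left entries}} & \multicolumn{2}{c}{\text{right entries}} \\ \hline
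 & [0,\frac12) & [\frac12,1] & [0,\frac23] & [\frac35,1] \\
{[0,\frac12)} & \emptyset & [\frac12,1] & [\frac12,\frac23] & [\frac35,1] \\
{[\frac12,\frac23]} & \emptyset & (\frac23,1] & \emptyset & [\frac35,1] \\
{(\frac23,1]} & \emptyset & \emptyset & \emptyset & [\frac35,\frac23]
\end{array}
\]
The remainder has length $\frac1{15}$, which is the competitor's excess.
\end{ex}

As in \cite{mtn}, the theorem also gives optimality when the outcome is averaged under a uniform prior. We include that deduction for completeness.

\begin{prop}
Draw $\bp$ uniformly from $\Delta_k$, and then draw $\ph$ from $\PP_{\bp}$. In the setting of Theorem~\ref{thm:main},
\[
\mathbb{E}\big[\mu(\cC^\star(\ph))\big] \leq \mathbb{E}\big[\mu(\cC(\ph))\big].
\]
\end{prop}

\begin{proof}
For nonnegative integers $n_i$ with sum $n$, Dirichlet's formula states that
\[
\mathbb{E}\big[p_1^{n_1} \cdots p_k^{n_k}\big] = \frac{(k-1)!\, n_1! \cdots n_k!}{(n+k-1)!}.
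\]
Every outcome therefore has marginal probability $n!\,(k-1)!/(n+k-1)!$. Multiply \eqref{eqn:main} by this constant.
\end{proof}

The deletions in the proof of Theorem~\ref{thm:main} do not depend on $\mu$. Recording them shows that the minimal regions can be assembled from pieces of any competitor, with at most one piece per pair of outcomes.

\begin{prop} \label{prop:cut}
Let $\cC^\star$ and $\cC$ be as in Theorem~\ref{thm:main}. There are measurable sets $E(\ph,\qh)$ and $R(\qh)$, for $\ph,\qh \in \Delta_{k,n}$, that give disjoint unions
\[
\cC^\star(\ph) = \bigsqcup_{\qh} E(\ph,\qh), \qquad
\cC(\qh) = R(\qh) \sqcup \bigsqcup_{\ph} E(\ph,\qh).
\]
If $\mu$ is finite, equality holds in \eqref{eqn:main} if and only if $|\cS(\bp)| = |\cS^\star(\bp)|$ for $\mu$-almost every $\bp$.
\end{prop}

\begin{proof}
Let $E(\ph,\qh)$ be the overlap deleted from left entry $\ph$ and right entry $\qh$, or the empty set if that pair is never used. Let $R(\qh)$ be what remains of right entry $\qh$. A point can be deleted from an entry only once, and the left entries end empty, so both decompositions hold.

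The two sides of \eqref{eqn:main} thus differ by $\sum_{\qh} \mu(R(\qh))$, which vanishes exactly when $\bigcup_{\qh} R(\qh)$ is null. A deletion does not change the number of right entries minus the number of left entries containing a given point. So $\bp$ lies in exactly $|\cS(\bp)| - |\cS^\star(\bp)|$ of the sets $R(\qh)$, and their union is $\{\bp : |\cS(\bp)| \neq |\cS^\star(\bp)|\}$.
\end{proof}

\section{Discussion and Extensions}

\subsection{Relationship to Double Counting} \label{sec:double}

The proof in \cite{mtn} writes each volume as the integral of an indicator and moves the sum inside the integral, obtaining
\begin{equation} \label{eqn:double}
\sum_{\ph \in \Delta_{k,n}} \mu\big(\cC(\ph)\big) = \int_{\Delta_k} |\cS(\bp)| \, d\mu(\bp).
\end{equation}
It applies \eqref{eqn:double} to both constructions and integrates $|\cS^\star(\bp)| \leq |\cS(\bp)|$. The overlaps among the regions are handled by the linearity of the integral. To derive that argument from \eqref{eqn:add}, one partitions the simplex into cells on which both covering collections are constant, expands the volume of each region over the cells, interchanges the two sums, and compares coefficients.

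Cancellation needs no such partition, no interchange and no form of \eqref{eqn:double}. It repeats one operation on two sets and cites no result. Its two inputs are \eqref{eqn:add}, which is part of the definition of a measure, and \eqref{eqn:inv}. The latter cannot be weakened, because it is Theorem~\ref{thm:main} itself when $\mu$ is a point mass.

We note the limits of this gain. If the integral and its properties are taken for granted, the double count can be compressed to a single display, and we do not claim fewer symbols than that. Nor is the new proof more general, since both arguments apply to any finite outcome space and any finitely additive $\mu$.

\subsection{Relationship to Riesz Decomposition} \label{sec:riesz}

The Riesz decomposition theorem states that two equal finite sums of nonnegative elements in an abelian lattice-ordered group have a common refinement indexed by pairs of terms. A standard proof subtracts the infimum of two terms, one from each sum, from both of them; see the theorem of Riesz (2.11) in the treatment of lattice-ordered groups in \cite{lq}. The infimum of the indicators of $A$ and $B$ is the indicator of $A \cap B$. The deletion used above is therefore this same step, and the decomposition in Proposition~\ref{prop:cut} is a refinement of this kind.

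That a condition such as \eqref{eqn:inv} implies an inequality between sums of measures is also classical. It is basic to the work of Horn and Tarski on measures in Boolean algebras \cite{ht}. Neither result is assumed in the proof of Theorem~\ref{thm:main}.

\subsection{Measurability} \label{sec:meas}

Definition~\ref{def:min} always admits a measurable choice. Order the subsets of $\Delta_{k,n}$ once and for all by nondecreasing cardinality, and let $\cS^\star(\bp)$ be the first with $\PP_{\bp}(\cS) \geq 1-\delta$. Each $\cC^\star(\ph)$ is then a finite Boolean combination of sets given by polynomial inequalities, and so is a Borel set.

For arbitrary regions, the proof gives
\[
\sum_{\ph} \mu_{\mathrm{inner}}\big(\cC^\star(\ph)\big) \leq \sum_{\ph} \mu_{\mathrm{outer}}\big(\cC(\ph)\big).
\]
Indeed, \eqref{eqn:inv} remains true when the left entries are replaced by measurable subsets and the right entries by measurable supersets. Cancel these lists, then take the supremum over the subsets and the infimum over the supersets.

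Outer measure cannot be used on the left. In Example~\ref{ex:small}, let $V \subset [\frac13,\frac23]$ be a set such that $V$ and $[\frac13,\frac23] \setminus V$ both have outer measure $\frac13$, for instance a Bernstein set. Assign $V \cup (\frac23,1]$ to the outcome $\widehat{p}_1 = 1$, and its complement in $[0,1]$ to the other outcome. Each parameter is covered by exactly one outcome, whose probability is at least $\frac13$, so Definition~\ref{def:min} is satisfied. The outer measures sum to $\frac43$, whereas the regions $[0,\frac12)$ and $[\frac12,1]$ have total length $1$.

\section{Summary}

Inverting covering collections of least cardinality minimizes the average volume of a confidence region for the multinomial parameter \cite{mtn}. This paper proves that result, at full strength, by deleting overlaps between the minimal regions and those of a competitor. The minimal regions are always used up, and what remains of the competitor is its excess volume. The proof requires nothing about volume beyond nonnegativity and additivity.

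\end{document}
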